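# Counterfactual Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit can undergo each causal mechanism only once. Distributions such as $P(Y_x,Y_{x'})$ are therefore not realizable, and are regarded as beyond the reach of experiments. We show that large systems obey an all-or-nothing law, governed by a *capacity*. If the exogenous entropy is below the capacity, then for almost all choices of mechanisms the realizable distributions determine the whole of Layer 3 up to vanishing error. No restriction is placed on the confounding, entropy or functional form of competing models. Above the capacity, this fails completely.

We compute the capacity for every diagram and action set of bounded local size. For one binary treatment with many binary outcomes, it is $0$ bits per outcome under Fisherian randomization, $2/3$ with two counterfactual randomizations, and $\log_2 3$ with one randomization per outcome. For an arbitrary law of the pair of potential outcomes, it is a minimum of expected log effective resistances.

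## 1 Introduction

The *Pearl Causal Hierarchy* sorts the distributions induced by a structural causal model (SCM) into observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) layers. Questions of benefit, harm and attribution belong to the top layer. The standard example is the probability of necessity and sufficiency, $\mathrm{PNS}=P(Y_1=1,Y_0=0)$. A randomized trial only confines it to an interval (Tian & Pearl, 2000; see Shu & Li, 2026, for the multivalued case). More generally, the lower layers determine $\mathcal L_3$ only on a set of models that is null (Bareinboim et al., 2022) and meager (Ibeling & Icard, 2021).

Raghavan & Bareinboim (2025) showed that experiments reach part of $\mathcal L_3$. Their *counterfactual randomization* sends different values of a variable to different children. They characterized the distributions that can be sampled in this way, and $P(Y_0,Y_1)$ is not among them. They also asked how far the new data tighten the bounds on the remaining quantities. Their sequel (2026) gives a complete identification algorithm, the resulting limit on exact identification, and some improved bounds.

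These limits concern procedures that must succeed in every SCM with a given diagram. An experimenter faces one SCM, and its data may leave much less room than the worst case does. This leads to our question: *when do the realizable distributions determine those that are not realizable?* For large systems with typical mechanisms, the answer is a sharp threshold in the exogenous entropy.

Our contributions are as follows.

- In Sec. 2 we define the *ambiguity* of a model: the width of the widest counterfactual bound that survives all feasible experiments.
- In Sec. 3 we prove that ambiguity jumps from $0$ to $1$ at a *counterfactual capacity*. We compute it for all diagrams and action sets of bounded local size (Thm. 3.2), for a fixed number of randomizations of one treatment (Thm. 3.5), and for any law of responses to a binary treatment (Thm. 3.6).
- In Sec. 4 we bound probabilities of causation in every SCM with one binary treatment and many binary outcomes. We also show how to learn $\mathcal L_3$ from finitely many units.

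Related work is discussed further in App. A. Proofs are in Apps. B–F.

**Preliminaries.** Fix an acyclic diagram $\mathcal G$ on $n\ge2$ observed variables $\mathbf V$, where $V$ has domain $\mathbb Z_{d_V}$ and $d_V\ge2$. Confounding is unrestricted.

A *type* $f=(f_V)_V$ lists, for each $V$, a table from values of $\mathbf{Pa}_V$ to values of $V$ (Balke & Pearl, 1994). Let $\Omega$ be the set of types. In an SCM with a discrete exogenous vector $U$, each state $u$ has a type $F_u$. The *population*
$$\mu=\sum_uP(u)\,\delta_{F_u}$$
determines all of $\mathcal L_3$, and is determined by it. Counterfactual events are subsets of $\Omega$. Every probability measure on $\Omega$ is the population of some SCM with these parent sets.

We write $\mathrm{TV}$ for total variation distance, and $\mathrm{dist}(f,g)$ for the number of variables with $f_V\ne g_V$. Put $\iota(u)=-\log P(u)$. If $U$ is uniform, or is a string of $O(n)$ i.i.d. symbols from a fixed finite alphabet, then $\iota(U)=H(U)+o(n)$ with probability tending to one. Logarithms are natural unless bits are specified.

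## 2 Counterfactual data and ambiguity

The action $\text{ctf-Rand}(X\to\mathbf C)$ randomizes the value of $X$ received by the children $\mathbf C$, without erasing $X$. We describe an action set $\mathbb A$ by the groups of children that it can treat separately.

**Definition 2.1 (Channels and views).** The edges leaving each variable are partitioned into *channels*, and $\mathbb A$ contains a counterfactual randomization for each channel. It may also contain randomizations of unions of channels of one variable, and Fisherian randomizations.

A *setting* $a$ assigns a value to every channel, and hence an input $a^V$ to every mechanism. The *view* of a type $f$ is $f[a]=(f_V(a^V))_V$. For a signed measure $\mu$ on $\Omega$, let $\mu_a$ be its image under $f\mapsto f[a]$. Write $\mu\equiv\nu$ if $\mu_a=\nu_a$ for all $a$. ■

The maximal action set $\mathbb A^\dagger$ of Raghavan & Bareinboim has one channel per edge.

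The relation $\equiv$ is exactly experimental indistinguishability. Each $\mu_a$ can be sampled. Conversely, any experiment runs each mechanism at most once per unit, and all edges of a channel carry the same value. So even in an adaptive design, the probability of a unit's complete record is a factor depending on the design, times a marginal probability of some $\mu_a$.

**Definition 2.2 (Ambiguity).** Let
$$\mathrm{amb}(\mu)=\max\{\mathrm{TV}(\nu,\nu'):\ \nu,\nu'\text{ populations},\ \nu\equiv\nu'\equiv\mu\}.$$
A set $A\subseteq\Omega$ is *$\kappa$-recoverable* if $\mathrm{amb}(\nu)\le\kappa\,\nu(A^c)$ for every population $\nu$. ■

Thus $\mathrm{amb}(\mu)$ is the largest width of the sharp bounds on any counterfactual event. It is a function of the realizable distributions alone. For a population supported on a recoverable set, all of $\mathcal L_3$ is point identified.

**Example 1 (Two outcomes).** Let $X$ have children $Y,Z$, with $Y_0=Y_1=Z_0=Z_1=U$ for a fair bit $U$. With one channel, the data are also explained by a treatment that flips both outcomes, so the PNS can be anywhere in $[0,1/2]$. With two channels, one experiment shows that $Y_0=Z_0$ always, and another shows that $Y_1=Z_0$ always. Hence $\mathrm{PNS}=0$. This is the reasoning of Einstein, Podolsky & Rosen (1935). ■

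Let $\mathcal H$ be the linear span of the real functions on $\Omega$ that depend on a single view. Then $h\equiv0$ iff $\langle p,h\rangle:=\sum_gp(g)h(g)=0$ for all $p\in\mathcal H$.

## 3 Counterfactual capacity

Example 1 relies on perfect correlations. We now ask what happens for typical mechanisms. Fix $P(U)$ and draw the types $F_u$ independently from a *prior* $\pi$. The uniform prior chooses each structural function uniformly among all functions of $(\mathbf{Pa}_V,U)$. The prior only generates the true SCM. It plays no part in the definition of ambiguity.

**Definition 3.1 (Capacity).** Consider a sequence of triples $(\mathcal G,\mathbb A,\pi)$ with $n\to\infty$. A *perturbation* of $\mu$ is a sequence of populations $\tilde\mu$ with $\mathrm{TV}(\tilde\mu,\mu)\to0$ in probability. The sequence has *capacity* $C=C_n$ if the following hold for every $\delta>0$ and every sequence $P(U)$.

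- If $P(\iota(U)\le C-\delta n)\to1$, then $\mathrm{amb}(\tilde\mu)\to0$ in probability for every perturbation, including $\mu$ itself.
- If $P(\iota(U)\ge C+\delta n)\to1$, then $\mathrm{amb}(\tilde\mu)\to1$ in probability for some perturbation. ■

Call $(\mathcal G,\mathbb A)$ *$\Delta$-bounded* if all domain sizes, in-degrees and channel sizes are at most $\Delta$. Out-degrees are unrestricted. Let $d_c$ be the domain size of the variable that channel $c$ leaves, and put
$$D=\sum_{S\subseteq\mathbf V}\ \prod_{V\in S}(d_V-1)\prod_{c\text{ has an edge into }S}d_c. \tag{1}$$
We will see that $D=\dim\mathcal H$. For $\mathbb A^\dagger$ it equals $\prod_V\big(1+m_V(d_V-1)\big)$, where $m_V$ is the number of parent configurations of $V$.

**Theorem 3.2 (Capacity theorem).** For each $\Delta$ there are constants $b,\kappa$ with the following property. Let $(\mathcal G,\mathbb A)$ be $\Delta$-bounded with at least one edge, let $\pi$ be uniform, and let $0<\varepsilon<1/2$. Put $L=b\log n\log(n/\varepsilon)$.

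1. If $P(\iota(U)>\log D-L)\le\varepsilon$, then with probability at least $1-\varepsilon$ there is a $\kappa$-recoverable set $A$ with $\mu(A^c)\le2\varepsilon$. In particular, $\mathrm{amb}(\mu)\le2\kappa\varepsilon$.
2. If $P(\iota(U)<\log D+L)\le\varepsilon$, then with probability at least $1-\varepsilon$ we have $\mu\equiv(1-2\varepsilon)\pi+2\varepsilon\beta$ for some population $\beta$. In particular, $\mathrm{amb}(\mu)\ge1-2\varepsilon$.
3. No population with more than $D$ types in its support has ambiguity zero.

Hence the capacity is $\log D$. ■

Part 1 gives exact identification of $\mathcal L_3$ for populations on $D^{1-o(1)}$ types. By part 3, no choice of mechanisms has a better exponent. Part 2 needs no perturbation: just above the threshold, the data are essentially those of independent, uniformly random mechanisms.

The theorem also applies to the original hierarchy.

**Corollary 3.3 (Collapse to Layer 2).** Suppose all variables are binary and $\mathcal G$ has bounded in-degree and out-degree. Then Thm. 3.2 holds with $\equiv$ replaced by equality of all $\mathcal L_2$-distributions, and with $D$ computed from one channel per non-sink variable. ■

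This is consistent with the Causal Hierarchy Theorem. That theorem fixes $n$ and shows that exact collapse has Lebesgue measure zero. Here we fix $P(U)$ and count mechanisms, and collapse up to vanishing error has probability tending to one.

Uniformly random mechanisms are not needed for collapse at a linear rate.

**Corollary 3.4 (Smoothed models).** Let $(\mathcal G,\mathbb A^\dagger)$ be $\Delta$-bounded, and take any SCM with $K$ exogenous states. Independently for each state and each variable, replace the table by a uniform one with probability $\eta$. If $\log K\le\eta n/2-L$, the conclusion of Thm. 3.2(1) holds. ■

The remaining results concern the *star*, in which one treatment $X$ has $n$ outcomes $Y^1,\dots,Y^n$. We take the natural value of $X$ to be constant and omit it from the type. Thm. 3.2 and its proof still apply, with $S$ in (1) ranging over sets of outcomes.

In practice only a few separate randomizations may be available. The channels are then large, and the capacity is strictly smaller than $\log D$.

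**Theorem 3.5 (Few randomizations).** Fix $m,d\ge2$ and $k\ge1$. Let $X$ have $m$ values, let each outcome have $d$ values, and split the outcomes into $k$ channels of equal size. Under the uniform prior, the capacity is
$$C=\Big(1-\frac{m-1}{m^k-1}\Big)\,n\log d. \qquad ■$$

Table 1 shows what each level of experimental control achieves.

| Action set | Capacity, in bits per outcome |
|---|---|
| One channel (Fisherian randomization) | $0$ |
| Two channels | $2/3$ |
| $k$ channels, $k$ fixed | $1-1/(2^k-1)$ |
| Channels of fixed size $s$ | $\frac1s\log_2(2^{s+1}-1)$ |
| One channel per outcome ($\mathbb A^\dagger$) | $\log_23$ |

*Table 1: The binary star with the uniform prior. A type has 2 bits per outcome, and an experiment on one unit reveals 1.*

Finally, we allow any prior on the response to a binary treatment. Regard a pair $f=(y_0,y_1)\in\mathbb Z_d^2$ as an edge of the complete bipartite graph $K_{d,d}$. Given conductances $\sigma(f)>0$ that sum to one, let $R_\sigma(f)$ be the effective resistance between the endpoints of $f$.

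**Theorem 3.6 (Arbitrary response laws).** Let $\pi$ be any law of $(Y_0,Y_1)$ on $\mathbb Z_d^2$ under which neither coordinate is constant. The star with a binary treatment, action set $\mathbb A^\dagger$ and prior $\pi^{\otimes n}$ has capacity $n\,c(\pi)$, where
$$c(\pi)=\inf_\sigma\sum_f\pi(f)\log R_\sigma(f).$$
Moreover,
$$\max\{H(Y_0),H(Y_1)\}\le c(\pi)\le\min\{H(Y_0,Y_1),\ \log(2d-1)\}. \qquad ■$$

## 4 Applications: Probabilities of Causation and Learning Layer 3

### 4.1 Probabilities of causation: bounds for every model

Individual outcomes can be handled without random mechanisms. In the binary star, let $w_i$ be the width of the sharp bounds on the PNS of $Y^i$. Write $p_x=P(Y^i_x=1)$ and $p_x(Z)=P(Y^i_x=1\mid Z)$. The Tian–Pearl interval has width
$$w(p_0,p_1)=\min\{p_0,1-p_0,p_1,1-p_1\}.$$

**Proposition 4.1.** The following hold for every SCM on the binary star.

1. With one channel, $w_i=w(p_0,p_1)$.
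2. With $\mathbb A^\dagger$, $\sum_iw_i\le\frac12H(U)$, where entropy is in bits. The constant is optimal.
3. Suppose the pairs $(Y_0^i,Y_1^i)$ are independent given a hidden variable $Z$, and put $w_i^Z=\mathbb E\,w(p_0(Z),p_1(Z))$. With $\mathbb A^\dagger$,
$$\frac1n\sum_i(w_i-w_i^Z)\le\sqrt{H(Z)/n}. \qquad ■$$

Part 3 allows arbitrary private noise. When $H(Z)=o(n)$, counterfactual randomization does as well on average as stratifying on the hidden confounder.

The proposition is proved by stratifying on other outcomes, in the manner of Mueller et al. (2022). The capacity theorem reaches models in which such stratification gains nothing.

**Example 2 (Beyond stratification).** Take the binary star with $\mathbb A^\dagger$ and the uniform prior. Let $U$ be uniform on $\lfloor2^{rn}\rfloor$ states, with $1<r<\log_23$. By Chernoff's bound and a union bound, with high probability all $4^n$ probabilities $\mu_a(y)$ equal $(1+o(1))2^{-n}$.

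Stratifying on any other outcomes therefore leaves the PNS interval at $[o(1),\,1/2-o(1)]$. Also, no experiment can guess a unit's state with probability above $O(2^{(1-r)n})$. Nevertheless, by Thm. 3.2, the sharp bounds on every counterfactual event shrink to a point. ■

### 4.2 Learning Layer 3 from finitely many units

**Corollary 4.2.** In the setting of Thm. 3.5, let $U$ have $K\le e^{C-\delta n}$ states. Run each of the $m^k$ settings on $N$ units, where $N/K\to\infty$. Let $\hat\mu$ be any population that minimizes the largest TV distance between its view distributions and the empirical ones. Then $\mathrm{TV}(\hat\mu,\mu)\to0$ in probability. Given one view of a fresh unit, the most likely type under $\hat\mu$ is that unit's true type with probability tending to one. ■

The estimator uses neither $K$ nor the prior. After a trial with two channels, the agent can report both $Y_0$ and $Y_1$ for almost every new unit, although each mechanism is run once. The fundamental problem of causal inference (Holland, 1986) rules out a procedure that does this in every SCM. It does not rule out one that succeeds in almost all SCMs below this capacity.

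## 5 Conclusion

Realizability determines which distributions an agent can sample. Capacity determines when those distributions fix all the others. In large systems with typical mechanisms there is a sharp entropy threshold below which experiments determine the entire hierarchy. For a single treatment the threshold is zero under Fisherian randomization, and it is linear in the number of outcomes as soon as two separate randomizations are possible.

## Appendices

## A Discussion

**Identification and bounding.** Other approaches obtain identification or tighter bounds by restricting the competing models. They assume a latent class structure (Allman et al., 2009), a bound on confounder entropy (Jiang et al., 2023), or a cross-world invariance (Wu & Mao, 2025). Here low entropy is a property of the true model only, and the data exclude the competitors. Emadi (2026) quantifies the gap between layers in the opposite regime, through families in which it is large.

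**Sparse recovery.** Recovery from nonnegativity goes back to Donoho & Tanner (2005). Jagabathula & Shah (2011) recover sparse distributions on rankings from their marginals. Our Lemma B.1 establishes a null space property (Cohen et al., 2009), using a division into near and far points that is familiar from super-resolution (Candès & Fernandez-Granda, 2014).

Standard results for random supports require vanishing coherence (Candès & Plan, 2009), whereas the binary star has coherence $1/3$ for every $n$. The step that overcomes this is the exchange of near and far parts in (4). The optimization in App. E follows the equivalence argument of Kiefer & Wolfowitz (1960). Prop. 4.1 uses the conditioning argument of Raghavendra & Tan (2012).

**Bell polytopes.** Under $\mathbb A^\dagger$, the possible data form the local polytope of an $n$-party Bell experiment (cf. Fine, 1982). Thm. 3.2 shows that this polytope, of dimension $D-1$, has simplex faces with $D^{1-o(1)}$ vertices.

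**Limitations.** The capacity theorems concern systems whose mechanisms share their exogenous state. Private noise can leave ambiguity at any entropy, and is addressed only by Prop. 4.1. The converses in Thms. 3.5 and 3.6 use a vanishing perturbation, and we do not claim them for the unperturbed model. Near capacity the number of types is exponential in $n$, and we make no claim of computational efficiency.

## B Two general lemmas

We use two standard inequalities (Boucheron et al., 2013, Ch. 11). Let $\epsilon_u$ be independent uniform signs.

- *Symmetrization.* For independent bounded processes $Z_u(h)$, we have $\mathbb E\sup_h\sum_u(Z_u(h)-\mathbb EZ_u(h))\le2\,\mathbb E\sup_h\sum_u\epsilon_uZ_u(h)$.
- *Contraction.* For a bounded family of real vectors $z(h)$, we have $\mathbb E\sup_h\sum_u\epsilon_u|z_u(h)|\le\mathbb E\sup_h\sum_u\epsilon_uz_u(h)$.

**Lemma B.1 (Recovery).** For $0<\rho<1$ and $B\ge2$ there is a constant $b$ with the following property. Suppose each variable has at most $B$ possible tables, and let $0<\varepsilon<1/2$. Let $T\subseteq\Omega$. Suppose that for each $f\in T$ there is $p_f\in\mathcal H$ with
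$$p_f(f)=1,\qquad|p_f(g)|\le\rho^{\mathrm{dist}(f,g)}\quad\text{for all }g. \tag{2}$$
Put $p_f=0$ for $f\notin T$. Let $F_1,\dots,F_K$ be independent random types such that
$$\sum_u\mathbb E\,p_{F_u}(g)^2\le\lambda:=e^{-b\log n\log(n/\varepsilon)}\quad\text{for all }g. \tag{3}$$
Then there is a random set $A$ such that $\Pr(F_u\in T\setminus A)\le\varepsilon^2/2$ for every $u$, and $A$ is $\frac8{1-\rho}$-recoverable with probability at least $1-\varepsilon/2$.

*Proof.* Let $t=\lceil b_1\log(n/\varepsilon)\rceil$. Choose $b_1$ and then $b$, depending only on $\rho$ and $B$, so that each of
$$2\rho^t\log(2|\Omega|),\qquad2\lambda\rho^{-t},\qquad\lambda(nB)^{2t}$$
is at most $(1-\rho)\varepsilon^2/24$. A ball of radius $t$ has at most $(nB)^t$ points. By (2) and (3), $\sum_u\Pr(F_u=f)\le\lambda$ for each $f\in T$.

*Step 1: isolated types.* Call $u$ isolated if $F_u\in T$ and no $v\ne u$ has $F_v\in T$ within distance $2t$ of $F_u$. Let $A$ be the set of types of isolated states. By independence,
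$$\Pr(F_u\in T\setminus A)\le\lambda(nB)^{2t}\le\varepsilon^2/2.$$

*Step 2: the far parts concentrate.* Write $p_{F_u}=p_u^{\rm near}+p_u^{\rm far}$, where $p_u^{\rm near}$ is the restriction of $p_{F_u}$ to the ball of radius $t$ about $F_u$. Then $|p_u^{\rm far}|\le\rho^t$. Define
$$Z=\sup_{\|h\|_1\le1}\sum_u\Big(|\langle p_u^{\rm far},h\rangle|-\mathbb E|\langle p_u^{\rm far},h\rangle|\Big)\ge0.$$
Symmetrization and contraction give
$$\mathbb EZ\le2\,\mathbb E\max_g\Big|\sum_u\epsilon_up_u^{\rm far}(g)\Big|.$$
Put $\theta=\rho^{-t}$. Since $\cosh x\le1+x^2$ for $|x|\le1$, (3) gives
$$\mathbb E\exp\Big(\pm\theta\sum_u\epsilon_up_u^{\rm far}(g)\Big)\le e^{\theta^2\lambda}.$$
Sum over $g$ and both signs, and apply Jensen's inequality. This yields
$$\mathbb EZ\le2\rho^t\log(2|\Omega|)+2\lambda\rho^{-t}.$$
So $\zeta=Z+\lambda(nB)^t$ has mean at most $(1-\rho)\varepsilon/8$. With probability at least $1-\varepsilon/2$ we have $\zeta\le(1-\rho)/4$. Assume this from now on.

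*Step 3: exchanging near and far.* Let $h\equiv0$. Then $\langle p_f,h\rangle=0$ for every $f$. Hence $|\langle p_u^{\rm near},h\rangle|=|\langle p_u^{\rm far},h\rangle|$ for every possible value of $F_u$. We use this once for the realized types and once inside the expectation, where $h$ is held fixed:
$$\begin{aligned}
\sum_u|\langle p_u^{\rm near},h\rangle|
&=\sum_u|\langle p_u^{\rm far},h\rangle|
\le\sum_u\mathbb E|\langle p_u^{\rm far},h\rangle|+Z\|h\|_1\\
&=\sum_u\mathbb E|\langle p_u^{\rm near},h\rangle|+Z\|h\|_1
\le\zeta\|h\|_1.
\end{aligned}\tag{4}$$
The last step uses $\sum_u\mathbb E|p_u^{\rm near}(g)|\le\lambda(nB)^t$ for each $g$. Inequality (4) holds for all $h\equiv0$ simultaneously.

*Step 4: recoverability.* Put $x=\sum_{g\in A}|h(g)|$ and $y=\sum_{g\notin A}|h(g)|$. The balls of radius $t$ about the points of $A$ are disjoint. On each ball, the near part is $1$ at the centre and at most $\rho$ in modulus elsewhere. So (4) gives $x-\rho y\le\zeta(x+y)$. Rearranging,
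$$y-x\ge\frac{1-\rho-2\zeta}{1+\rho}\,(x+y)\ge\frac{1-\rho}4\|h\|_1.$$
Now let $h=\nu'-\nu$ for populations $\nu'\equiv\nu$. Then
$$y\le\nu'(A^c)+\nu(A^c)=2\nu(A^c)-h(A)\le2\nu(A^c)+x.$$
Therefore $\mathrm{TV}(\nu,\nu')\le4\nu(A^c)/(1-\rho)$. The triangle inequality completes the proof. ∎

**Lemma B.2 (Two approximate explanations).** Let $\mu,\nu,\nu'$ be populations. Suppose $\mu-\nu\equiv s$ and $\mu-\nu'\equiv s'$, with $\|s\|_1,\|s'\|_1\le\eta$. Then there is a population $\tilde\mu$ with $\mathrm{TV}(\tilde\mu,\mu)\le\eta$ and $\mathrm{amb}(\tilde\mu)\ge\mathrm{TV}(\nu,\nu')-2\eta$.

*Proof.* Both $s$ and $s'$ have total mass zero, so their positive and negative parts each have mass at most $\eta/2$. We have
$$\mu+s_-+s'_-\ \equiv\ \nu+s_++s'_-\ \equiv\ \nu'+s'_++s_-.$$
Divide by the common total mass. The resulting populations are within $\eta$ of $\mu$, $\nu$ and $\nu'$ respectively. ∎

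## C Proof of the capacity theorem

Under entrywise addition of tables, $\Omega$ is an abelian group. A character assigns a frequency to every table entry. The functions of the view $f[a]$ are spanned by the characters whose nonzero frequencies lie at the entries $(V,a^V)$.

So the complexification of $\mathcal H$ has a basis $\Lambda$, consisting of the characters with two properties:

- each variable is either *idle*, with all frequencies zero, or *active*, with a nonzero frequency at exactly one input;
- two active variables fed by a common channel agree on the value of that channel.

Counting by the set $S$ of active variables gives $|\Lambda|=D$.

Put $\Psi(z)=D^{-1}\sum_{\chi\in\Lambda}\chi(z)$ and $p_f(g)=\Psi(g-f)$. Since $\Lambda$ is closed under conjugation, $p_f$ is real and lies in $\mathcal H$. Also $p_f(f)=1$. For uniform $\pi$ and $F\sim\pi$, orthogonality of characters gives
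$$\mathbb E\,p_F(g)=\mathbb E\,p_F(g)^2=1/D,\qquad\delta_f\equiv Dp_f\,\pi. \tag{5}$$
Here $Dp_f\,\pi$ is the signed measure with density $Dp_f$ with respect to $\pi$.

**Lemma C.1 (Decay).** There is $\rho=\rho(\Delta)\in(0,1)$ such that $|\Psi(z)|\le\rho^{\mathrm{dist}(z,0)}$ for all $z$.

*Proof.* Join two variables when some channel feeds both. Each closed neighbourhood $N[V]$ in this graph has at most $\Delta^2$ elements. Among the variables with $z_V\ne0$, greedily choose a set $I$ at pairwise graph distance at least $4$, with $|I|\ge\mathrm{dist}(z,0)/\Delta^6$.

Draw $\chi$ uniformly from $\Lambda$, and condition on its frequencies outside $\bigcup_{V\in I}N[V]$. These neighbourhoods are disjoint, and no edge joins two of them. The constraints defining $\Lambda$ involve only single variables and adjacent pairs. So the restrictions of $\chi$ to the neighbourhoods are conditionally independent. Each is uniform on a set of options whose size is bounded in terms of $\Delta$.

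Two options are always available on $N[V]$. In the first, all variables are idle. In the second, only $V$ is active, with frequency $1$ at an input where $z_V$ is nonzero. At $z$, these options take the value $1$ and a $d_V$-th root of unity other than $1$.

The conditional mean of each factor therefore has modulus at most some $\rho_0(\Delta)\in(0,1)$. Hence $|\Psi(z)|=|\mathbb E\chi(z)|\le\rho_0^{|I|}$. Take $\rho=\rho_0^{1/\Delta^6}$. ∎

**Theorem 3.2, part 1.** There are $K\le De^{-L}$ states with $\iota(u)\le\log D-L$. Apply Lemma B.1 to these states, with $T=\Omega$. Lemma C.1 gives (2), and (5) gives (3).

The expected mass of those states whose type lies outside $A$ is at most $\varepsilon^2/2$. By Markov's inequality it is at most $\varepsilon$ with probability at least $1-\varepsilon/2$. The remaining states have mass at most $\varepsilon$. A union bound finishes the proof.

**Part 2.** Call $u$ light if $P(u)\le e^{-L}/D$. The light states have total mass $\theta\ge1-\varepsilon$. By (5), their contribution to $\mu$ is equivalent to $(\theta+\xi)\pi$, where
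$$\xi(g)=\sum_{u\text{ light}}P(u)\big(Dp_{F_u}(g)-1\big).$$
The summands are independent, centred and bounded by $2e^{-L}$. Their total variance is at most $D\sum_{u\text{ light}}P(u)^2\le e^{-L}$. Bernstein's inequality gives
$$\Pr\big(\min_g\xi(g)<-\varepsilon\big)\le|\Omega|\exp(-\varepsilon^2e^L/3).$$
Since $\log|\Omega|=O_\Delta(n)$, this is at most $\varepsilon$ when $b$ is large enough. Outside this event, $\mu$ is equivalent to a measure of mass one that dominates $(1-2\varepsilon)\pi$. This is the claimed representation.

Now pick a variable with two distinct inputs $x,x'$. For $j=0,1$, let $\pi_j$ be $\pi$ conditioned on $f_V(x')-f_V(x)=j$. No view contains both entries, so $\pi_0\equiv\pi_1\equiv\pi$. The supports of $\pi_0$ and $\pi_1$ are disjoint. Substituting each for $\pi$ gives $\mathrm{amb}(\mu)\ge1-2\varepsilon$.

**Part 3.** A support with more than $\dim\mathcal H=D$ points carries a nonzero $h\equiv0$. Adding a small multiple of $h$ gives a different equivalent population.

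To obtain the capacity, let $\varepsilon\to0$ slowly enough that $\varepsilon\ge1/n$ and the relevant tail probability is at most $\varepsilon$. Then $L=o(n)$. Below capacity, every perturbation satisfies $\tilde\mu(A^c)\le\mu(A^c)+\mathrm{TV}(\tilde\mu,\mu)\to0$. ∎

**Corollary 3.3.** With one channel per non-sink variable, every $\mathcal L_2$-distribution is determined by the $\mu_a$. Conversely, extend a setting $a$ to an assignment $\mathbf v$ of all variables. For each $S\subseteq\mathbf V$,
$$P\big(\mathbf v_S;do(\mathbf v_{\mathbf V\setminus S})\big)=\mu\big(f_V(a^V)=v_V\text{ for all }V\in S\big).$$
For binary variables, these numbers determine $\mu_a$ by inclusion–exclusion. So the two equivalence relations coincide. ∎

**Corollary 3.4.** Under $\mathbb A^\dagger$, $\Psi$ is a product with one factor per variable. Each factor has modulus at most $1$. Under a uniform table, its mean square is $1/(1+m_V(d_V-1))\le1/2$. Hence
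$$\mathbb E\,p_{F_u}(g)^2\le(1-\eta/2)^n\le e^{-\eta n/2}.$$
So (3) holds, and the proof of part 1 applies. ∎

## D Proof of Theorem 3.5

Put $M=d^{n/k}$. A type is an array of $km$ *cells*, one for each channel and treatment value. Each cell holds one of $M$ symbols, and a setting reads one cell per channel. Let
$$\tau_*=\frac{k(m-1)}{m^k-1},\qquad\text{so that}\qquad C=(k-\tau_*)\log M.$$

**Lemma D.1.** Any $q\ge1$ distinct settings together read at least $k+\tau_*(q-1)$ cells.

*Proof.* Suppose they read $s_j$ cells of channel $j$, and let $s\in[1,m]$ be the mean of the $s_j$. By the AM–GM inequality and the convexity of $s^k$,
$$q\le\prod_js_j\le s^k\le1+(s-1)\frac{m^k-1}{m-1}=1+\frac{ks-k}{\tau_*}. \qquad ∎$$

**Lemma D.2.** Every signed measure $h$ is equivalent to one of $\ell_1$-norm at most $(2m-1)^k\max_a\|h_a\|_1$.

*Proof.* Fix a default symbol. On one channel, let $Q_x$ push measures forward under the map that keeps cell $x$ and resets the other cells to the default. Let $Q_\varnothing$ reset all cells. The operator $Q=\sum_xQ_x-(m-1)Q_\varnothing$ preserves the integral of every function of one cell. Hence $Q^{\otimes k}h\equiv h$.

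Expand the tensor power. Each term is a push-forward of some $h_a$, and the absolute values of the coefficients sum to $(2m-1)^k$. ∎

**Below capacity.** Consider only the states with $\iota(u)\le C-\delta n$. There are $K\le M^{k-\tau}$ of them, for a fixed $\tau>\tau_*$.

A *patchwork* is a type $g$ together with a non-constant map $\phi$ from settings to these states, such that $g[a]=F_{\phi(a)}[a]$ for all $a$. Call $u$ *good* if it lies in the image of no patchwork.

Fix $u$, and fix a partition of the $m^k$ settings into $\ell+1\ge2$ classes, with one class assigned to $u$. We count patchworks whose fibres are these classes. There are $M^{km}$ choices of $g$ and at most $K^\ell$ choices of the other states. Each state must match $g$ on all cells read by its class. By Lemma D.1, the expected count is at most
$$M^{km}\,K^\ell\,M^{-(\ell+1)k-\tau_*(m^k-\ell-1)}\le M^{-\ell(\tau-\tau_*)}.$$
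The number of partitions is constant. So each $u$ is good with probability $1-o(1)$, uniformly in $u$.

Let $A$ be the set of types of good states. Then $\mathbb E\mu(A^c)\to0$. The set $A$ has two properties, since a failure of either would give a patchwork through a good state:

- distinct members of $A$ have distinct views at every setting;
- if, at each setting, the view of $g$ is the view of some member of $A$, then $g\in A$.

Let $\nu,\nu'$ be any populations, and put $\zeta=\max_a\mathrm{TV}(\nu_a,\nu'_a)$. The second property and a union bound give $\nu'(A^c)\le m^k(\nu(A^c)+\zeta)$. By the first property, there is a map from views to types that is correct on $A$. Applying it to $\nu_a$ and $\nu'_a$ gives
$$\mathrm{TV}(\nu,\nu')\le\nu(A^c)+\zeta+\nu'(A^c)\le(m^k+1)\big(\nu(A^c)+\zeta\big). \tag{6}$$
Taking $\zeta=0$ shows that $A$ is $2(m^k+1)$-recoverable.

**Above capacity.** Discard states of total mass $o(1)$ and renormalize. We may then assume that $P(u)\le M^{-(k-\tau)}$ for all $u$, for a fixed $\tau<\tau_*$. This bound tends to zero, because $\tau_*\le k$.

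Pick one outcome $Y$ and two treatment values $x,x'$. For $j\in\{0,1\}$, let $\pi_j$ be the uniform law conditioned on $Y_{x'}-Y_x=j$. Every view is uniform under $\pi_j$. Given a view, the remaining cells have density at most $d$ with respect to the uniform law.

Define a nonnegative measure by
$$\nu^j(g)=\pi_j(g)\sum_\phi\prod_aP(\phi(a))\,M^k\,\mathbf 1\big[F_{\phi(a)}[a]=g[a]\big],$$
where $\phi$ ranges over injective maps from settings to states. We show that its views are close to those of $\mu$.

Fix a setting $a_0$. Then $\nu^j_{a_0}=\sum_uP(u)W_u\,\delta_{F_u[a_0]}$, where
$$W_u=\mathbb E_g\sum_{\phi:\,\phi(a_0)=u}\ \prod_{a\ne a_0}P(\phi(a))\,M^k\,\mathbf 1\big[F_{\phi(a)}[a]=g[a]\big],$$
and $g$ has law $\pi_j$ conditioned on $g[a_0]=F_u[a_0]$.

The mean $\mathbb EW_u$ is the probability that $m^k-1$ independent draws from $P(U)$ are distinct and avoid $u$. It tends to $1$ uniformly in $u$.

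For the second moment, condition on $F_u$. Expand $W_u^2$ using independent copies $g,g'$ and two maps $\phi,\phi'$. Group the terms by the matching
$$\{(a_i,a_i')\}_{i=1}^\ell=\{(a,a'):\ a,a'\ne a_0,\ \phi(a)=\phi'(a')\}.$$
The number of possible matchings is constant. A state used by only one map contributes a factor of at most $1$, after taking the expectation and summing over the state. So the empty matching contributes at most $1$.

Suppose $\ell\ge1$. Let $J_i$ be the set of cells read by both $a_i$ and $a_i'$. The $i$-th shared state contributes at most
$$\sum_vP(v)^2\,M^{|J_i|}\,\mathbf 1[g=g'\text{ on }J_i]\le M^{\tau-(k-|J_i|)}\,\mathbf 1[g=g'\text{ on }J_i].$$
Let $q$ be the number of cells of $\bigcup_iJ_i$ that $a_0$ does not read. The probability that $g=g'$ on $\bigcup_iJ_i$ is at most $dM^{-q}$.

The distinct settings $a_0,a_1,\dots,a_\ell$ read at most $k+q+\sum_i(k-|J_i|)$ cells. By Lemma D.1,
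$$q+\sum_i(k-|J_i|)\ge\ell\tau_*.$$
So this matching contributes at most $dM^{-\ell(\tau_*-\tau)}=o(1)$.

Thus $\mathbb EW_u^2\le1+o(1)$, and $\mathbb E|W_u-1|\to0$ uniformly in $u$. It follows that $\mathbb E\|\nu_a^j-\mu_a\|_1\to0$ for each of the $m^k$ settings. In particular, the mass of $\nu^j$ tends to $1$ in probability.

Normalize $\nu^0$ and $\nu^1$. They have disjoint supports. By Lemma D.2, each difference $\mu-\nu^j$ is equivalent to a signed measure whose norm tends to zero in probability. Lemma B.2 now gives a perturbation with ambiguity tending to $1$. ∎

## E Proof of Theorem 3.6

For one outcome, the space $\mathcal H_1$ consists of the functions $p(y_0,y_1)=\alpha(y_0)-\beta(y_1)$. These are the potential differences on $K_{d,d}$. For $n$ outcomes, $\mathcal H=\mathcal H_1^{\otimes n}$.

Write $\langle p,q\rangle_\sigma=\sum_g\sigma(g)p(g)q(g)$. Dirichlet's principle states that
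$$1/R_\sigma(f)=\min\{\|p\|_\sigma^2:\ p\in\mathcal H_1,\ p(f)=1\}. \tag{7}$$
Let $p_f$ be the minimizer. It is orthogonal to every $q\in\mathcal H_1$ with $q(f)=0$, so
$$R_\sigma(f)\,\langle p_f,q\rangle_\sigma=q(f)\qquad\text{for all }q\in\mathcal H_1. \tag{8}$$

**Lemma E.1.** If $g\ne f$, then $|p_f(g)|<1$.

*Proof.* Give the left endpoint of $f$ potential $1$ and the right endpoint potential $0$. The minimizing potential is harmonic at all other vertices, so it takes values in $[0,1]$.

Every other left vertex is adjacent to the vertex of potential $0$, so its potential is below $1$. Likewise, every other right vertex has potential above $0$. These two nonempty groups are completely joined, so all their potentials lie in $(0,1)$. An edge $g\ne f$ has an endpoint in one of the groups. ∎

For a type $f=(f_1,\dots,f_n)$, put $p_f=\bigotimes_ip_{f_i}$ and $R(f)=\prod_iR_\sigma(f_i)$. By Lemma E.1, condition (2) holds with a constant $\rho<1$ that depends only on $\sigma$. Let $\Phi(\sigma)=\sum_f\pi(f)\log R_\sigma(f)$, and write $c=c(\pi)$.

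**Below capacity.** Choose $\eta\in(0,1)$ with $-\log(1-\eta)\le\delta/3$. Let $\sigma$ minimize $\Phi$ over the compact set of vectors $(1-\eta)\gamma+\eta/d^2$, where $\gamma$ is a probability vector.

The function $\Phi$ is smooth on positive vectors. Differentiating (7) at its minimizer gives $\partial\Phi/\partial\sigma(g)=-\Gamma(g)$, where
$$\Gamma(g)=\sum_f\pi(f)R_\sigma(f)\,p_f(g)^2.$$
By (7), $\sum_g\sigma(g)\Gamma(g)=1$. Moving $\gamma$ towards a point mass cannot decrease $\Phi$. So for every edge $g$,
$$\Gamma(g)\le\sum_{g'}\gamma(g')\Gamma(g')\le\frac1{1-\eta}\le e^{\delta/3}.$$

Let $T=\{f:R(f)\ge e^{n(c-\delta/3)}\}$. Since $\Phi(\sigma)\ge c$, the law of large numbers gives $\pi^{\otimes n}(T)\to1$. For every type $g$ and $F\sim\pi^{\otimes n}$,
$$\mathbb E\big[\mathbf 1_T(F)\,p_F(g)^2\big]\le e^{-n(c-\delta/3)}\prod_i\Gamma(g_i)\le e^{-n(c-2\delta/3)}.$$
At most $e^{n(c-\delta)}$ states have $\iota(u)\le n(c-\delta)$. For these states the sum in (3) is at most $e^{-\delta n/3}$. For large $n$, Lemma B.1 applies with $\varepsilon=1/n$. It gives a set $A$ with $\mathbb E\mu(A^c)\to0$, which is recoverable with a fixed constant with probability tending to one.

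**Above capacity.** Choose $\sigma$ with $\Phi(\sigma)\le c+\delta/4$. Now put $T=\{f:R(f)\le e^{n(c+\delta/2)}\}$, so that again $\pi^{\otimes n}(T)\to1$. Call $u$ light if $P(u)\le e^{-n(c+\delta)}$, and let
$$\mu^\circ=\sum_{u\text{ light}}P(u)\,\mathbf 1_T(F_u)\,\delta_{F_u}.$$
Both $\mu-\mu^\circ$ and $\pi^{\otimes n}-\mathbb E\mu^\circ$ are nonnegative, with expected mass $o(1)$.

By (8), $\delta_f\equiv R(f)p_f\,\sigma^{\otimes n}$. By (7), this density has squared norm $R(f)$ in $L^2(\sigma^{\otimes n})$. Hence $\mu^\circ-\mathbb E\mu^\circ\equiv\xi\,\sigma^{\otimes n}$, where $\xi$ is a sum of independent centred functions and
$$\mathbb E\|\xi\|^2_{L^2(\sigma^{\otimes n})}\le\sum_{u\text{ light}}P(u)^2\,e^{n(c+\delta/2)}\le e^{-\delta n/2}.$$
By Cauchy–Schwarz, $\mu-\pi^{\otimes n}$ is therefore equivalent to a signed measure of expected $\ell_1$-norm $o(1)$.

Since neither marginal of $\pi$ is a point mass, there is $\pi'\ne\pi$ with the same marginals. Then $\pi'^{\otimes n}\equiv\pi^{\otimes n}$, and their TV distance tends to $1$. Apply Lemma B.2 to these two populations.

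**Bounds on $c(\pi)$.** In (7), take $p$ to be the indicator that $g$ and $f$ have the same coordinate $y_x$. This gives $R_\sigma(f)\ge1/\sigma(Y_x=y_x)$, so $c\ge H(Y_x)$ by Gibbs' inequality.

Also $R_\sigma(f)\le1/\sigma(f)$. Letting $\sigma\to\pi$ gives $c\le H(Y_0,Y_1)$.

Finally, by (8), $\sum_f\sigma(f)R_\sigma(f)$ is the trace of the orthogonal projection onto $\mathcal H_1$, which is $2d-1$. For uniform $\sigma$, symmetry gives $R_\sigma(f)=2d-1$ for every $f$. So $c\le\log(2d-1)$. ∎

## F Proofs for Section 4

**Proposition 4.1.** *Part 1.* With one channel, the data are the separate laws of the vectors $\mathbf Y_0$ and $\mathbf Y_1$. Any coupling of $Y^i_0$ and $Y^i_1$ extends to a coupling of the vectors: draw the rest of each vector conditionally on its $i$-th coordinate. So the PNS ranges over
$$\big[\max(0,p_1-p_0),\ \min(p_1,1-p_0)\big],$$
an interval of width $w(p_0,p_1)$.

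Now assume $\mathbb A^\dagger$. Let $S$ record other outcomes under fixed or independently randomized treatments, together with those treatments. The law of $(S,Y^i_x)$ is the same in all equivalent populations. Applying the interval above within each stratum gives
$$w_i\le\mathbb E\,w(p_0(S),p_1(S)). \tag{9}$$

*Part 2.* Take $S=(Y_0^j)_{j<i}$. The binary entropy of $p$, in bits, is at least $2\min(p,1-p)$. So (9) gives $w_i\le\frac12H(Y_0^i\mid S)$. By the chain rule,
$$\sum_iw_i\le\tfrac12H(\mathbf Y_0)\le\tfrac12H(U).$$
Equality holds when $Y_0^i=Y_1^i=U_i$ for independent fair bits $U_i$. That model is equivalent to the one with $Y_1^i=1-U_i$, so every $w_i$ equals $1/2$.

*Part 3.* Let $X_1,\dots,X_n$ be independent fair treatments, and put $S_i=(X_j,Y^j_{X_j})_{j<i}$. Let $I_i=I(Z;Y^i_{X_i}\mid X_i,S_i)$. The chain rule gives $\sum_iI_i\le H(Z)$. By conditional independence and Pinsker's inequality,
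$$I_i\ge\sum_{x=0,1}\mathbb E\big(p_x(Z)-p_x(S_i)\big)^2.$$
The function $w$ is $1$-Lipschitz in the Euclidean norm, so (9) gives $w_i-w_i^Z\le\sqrt{I_i}$. Sum over $i$ and apply Cauchy–Schwarz. ∎

**Corollary 4.2.** Each $\mu_a$ has at most $K$ atoms. So its empirical estimate has expected TV error at most $\frac12\sqrt{K/N}\to0$. Since $\mu$ is a candidate in the minimization, $\max_a\mathrm{TV}(\hat\mu_a,\mu_a)\to0$ in probability. Inequality (6) then gives $\mathrm{TV}(\hat\mu,\mu)\to0$.

On $A$, one view determines the type. So under $\hat\mu$, the most likely type given the view is wrong with probability at most $\hat\mu(A^c)$. Under $\mu$, the same rule is wrong with probability at most $\mu(A^c)+2\,\mathrm{TV}(\hat\mu,\mu)$, which tends to zero. ∎
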